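# Integrable Lipschitzian stability of random convex systems without a uniform Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns random multifunctions $\Phi_t(x)=F_t(g(x))$, where $F_t(z)$ consists of the points $y$ of a compact convex set that satisfy an inequality jointly convex in $(z,y)$. The coderivative Leibniz rules of Mordukhovich and Pérez-Aros apply when $\Phi_t$ has an integrable Lipschitz modulus, which they derive from a Slater condition that is uniform over scenarios. We determine when this condition can be replaced by mere feasibility for all $x$ near the reference point.

We assume that the inequality carries a random affine perturbation with bounded slopes and a bounded density, acting on the constant term, on $y$, and on all but $r$ coordinates of $z$. For $\mathcal C^1$ mappings $g$, feasibility suffices for all such systems if and only if $r\le2$. The modulus has finite moments of every order below $2$, $4/3$, and $1$ when $r\le1$, $r=2$, and $r\ge3$, respectively. Examples with smooth constraints and scalar $y$ show that the moment of the critical order can be infinite. A Dini condition on $\nabla g$ restores integrability for every $r$, and it is sharp when $r\ge4$.

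**Keywords** Stochastic programming · Integral multifunctions · Lipschitzian stability · Slater condition · Leibniz rules

**Mathematics Subject Classification** Primary: 49J53, 90C15 · Secondary: 90C31, 52A41

## 1 Introduction

Much of the variational analysis of *stochastic programming* assumes that the random data are Lipschitz continuous in the decision variable, with a modulus that is integrable over scenarios; see [17]. Mordukhovich and Pérez-Aros [11] developed this theme for *expected-integral multifunctions*

$$\mathrm E_\Phi(x):=\int_T\Phi_t(x)\,d\mu. \tag{1.1}$$

They call $\Phi$ *integrably locally Lipschitzian* around $\bar x\in\operatorname{dom}\mathrm E_\Phi$ if there are a neighborhood $U$ of $\bar x$ and an integrable function $\ell$ such that, for a.e. $t$,

$$\Phi_t(x_1)\subset\Phi_t(x_2)+\ell(t)\|x_1-x_2\|\mathbb B\quad\text{for all }x_1,x_2\in U. \tag{1.2}$$

Their pointwise *coderivative Leibniz rules* require either (1.2) or a quasi-Lipschitzian property that is equivalent to it on nonatomic spaces [11, Theorem 4.8]. These properties are also central to the sensitivity analysis in [12].

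For compositions $\Phi_t(x)=F_t(g_t(x))$ with convex-graph $F_t$ and smooth $g_t$, property (1.2) is verified in [11, Theorem 6.3]. When the values are uniformly bounded, the key assumption of that theorem amounts to

$$g_t(\bar x)+\eta\mathbb B\subset\operatorname{dom}F_t\quad\text{for a.e. }t, \tag{1.3}$$

with $\eta>0$ independent of $t$. For inequality systems it follows from the *integrable Slater constraint qualification* [11, Definition 6.6]. Condition (1.3) is stronger than the usual modeling assumption of *relatively complete recourse*, whose local form is

$$\bar x\in\operatorname{int}\operatorname{dom}\mathrm E_\Phi. \tag{1.4}$$

Since (1.4) is necessary for (1.2), it is the weakest possible substitute for (1.3).

Our aim is to find out when this substitution is legitimate. Without information on the distribution, scenarios may approach infeasibility at any rate, so we consider *affinely perturbed systems*

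$$\Phi_t(x)=F_t(g(x)),\qquad F_t(z):=\big\{y\in Y\ \big|\ \varphi(z,y)\le\langle a(t),y\rangle+\langle c(t),z'\rangle+b(t)\big\}. \tag{1.5}$$

Here $Y\subset\mathbb R^m$ is nonempty, compact, and convex, $\varphi\colon\mathbb R^q\times\mathbb R^m\to\mathbb R$ is convex, $g$ is deterministic, and $z=(z',z'')\in\mathbb R^k\times\mathbb R^r$ with $q=k+r\ge1$. Thus $r$ counts the coordinates of $z$ whose coefficients are *not* perturbed. Throughout, $(T,\mathcal A,\mu)$ is a complete probability space and the following holds.

**(D)** The vector $(a(t),b(t),c(t))$ has a Lebesgue density bounded by $M$, and $(a(t),c(t))\in[-R,R]^{m+k}$.

The answer is governed by the exponent

$$p_r:=\begin{cases}2&\text{if }r\le1,\\ 4/3&\text{if }r=2,\\ 1&\text{if }r\ge3.\end{cases} \tag{1.6}$$

We prove that, under (1.4) and for Lipschitzian $g$, the modulus in (1.2) has finite moments of all orders $p<p_r$. We then construct systems, with scalar $y$, $\varphi\in\mathcal C^{1,1}$, and $g\in\mathcal C^1$, whose moment of order $p_r$ is infinite. Hence, for the class (1.5) with $\mathcal C^1$ inner mappings, *the uniform Slater condition can be replaced by (1.4) exactly when $r\le2$.*

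The same exponents hold for the Lipschitz constant of $F_t$ on a compact convex set of feasible parameters, where no inner mapping is involved. For the local property (1.2), the smoothness of $g$ also matters. Dini continuity of $\nabla g$ makes (1.4) sufficient for all $r$, and no weaker concave modulus of continuity does so when $r\ge4$.

The difficulty is that $\ell(t)$ must serve all parameters at once. Formulas for moduli of deterministic systems, as in [3,5], do not address integrability. The criteria in [2] for lower- and upper-$\mathcal C^2$ integrands assume an integrable curvature bound. Smoothed analysis of linear programs [7] shows that one perturbed system lies within $\varepsilon$ of ill-posedness with probability of order at most $\varepsilon$, up to logarithms. An estimate of that kind gives only the nonintegrable tail $\Lambda^{-1}$ for the modulus. We are not aware of earlier results on the threshold (1.6).

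Several of our tools are classical. We use Robinson's error bound [15] and the self-concordant barriers of Nesterov and Nemirovskii [14]. The Dini estimate follows the idea of Glaeser's inequality [8], and the ordered Cantor sets in the examples are adapted from Whitney [18].

Section 2 collects the preliminary estimates, and Section 3 derives tail bounds for Lipschitz moduli. Section 4 deduces Lipschitz stability and Leibniz rules without (1.3). Section 5 contains the examples. Section 6 shows that the threshold also decides the uniform stability of sample averages, and Section 7 concludes.

We use the notation of [11,16]. In particular, $\mathbb B$ is the closed unit ball, $\operatorname{haus}$ is the Pompeiu–Hausdorff distance, and $\widehat D^*$ and $D^*$ are the regular and limiting coderivatives. The Lebesgue measure of a set $A$ is $|A|$. For a matrix $H$, the symbol $H_I$ denotes the principal submatrix with index set $I$, and $\det H_\emptyset:=1$.

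## 2 Preliminaries from Convex Analysis

Fix a nonempty compact convex set $Z\subset\mathbb R^q$. Let $L>0$ be a common Lipschitz constant on $Z+\mathbb B$ of the functions $z\mapsto\varphi(z,y)-\langle c,z'\rangle$ for $y\in Y$ and $c\in[-R,R]^k$. Unless stated otherwise, $C$ denotes constants depending only on $m,q,L,M,R,\operatorname{diam}Y$, and $\operatorname{diam}Z$.

For $\omega=(a,b,c)$, write $F_\omega$ for the corresponding multifunction in (1.5). Its graph is closed and convex. Define

$$u(z,a):=\max_{y\in Y}\big\{\langle a,y\rangle-\varphi(z,y)\big\},\qquad s_\omega(z):=u(z,a)+\langle c,z'\rangle+b,$$

$$P_\sigma(z,a):=\big\{y\in Y\ \big|\ \langle a,y\rangle-\varphi(z,y)\ge u(z,a)-\sigma\big\}.$$

The *Slater margin* $s_\omega$ is concave and $L$-Lipschitzian on $Z+\mathbb B$, while $u(z,\cdot)$ is convex. We have

$$F_\omega(z)=P_{s_\omega(z)}(z,a), \tag{2.1}$$

and this set is nonempty exactly when $s_\omega(z)\ge0$.

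Let $\Theta$ be the set of $\omega$ with $(a,c)\in[-R,R]^{m+k}$ and $s_\omega\ge0$ on $Z$. Since $b$ enters the margin additively,

$$\big|\{\omega\in\Theta\mid\min\nolimits_Zs_\omega\le\delta\}\big|=(2R)^{m+k}\delta\quad\text{for }\delta\ge0. \tag{2.2}$$

When $s_\omega(z)>0$, put $\kappa_\omega(z):=\operatorname{diam}F_\omega(z)/s_\omega(z)$. The first lemma is Robinson's argument [15].

**Lemma 2.1 (Lipschitz estimate via the margin).** *If $\omega\in\Theta$, $z_1,z_2\in Z+\mathbb B$, and $s_\omega(z_2)>0$, then*

$$F_\omega(z_1)\subset F_\omega(z_2)+L\kappa_\omega(z_2)\|z_1-z_2\|\mathbb B.$$

**Proof.** Put $s:=s_\omega(z_2)$ and $h:=L\|z_1-z_2\|$. A point $y_1\in F_\omega(z_1)$ violates the constraint at $z_2$ by at most $h$. A maximizer $\hat y$ in the definition of $u(z_2,a)$ satisfies that constraint with slack $s$. By convexity, $y_2:=(sy_1+h\hat y)/(s+h)$ belongs to $F_\omega(z_2)$. Finally, $y_1-y_2=(h/s)(y_2-\hat y)$. $\square$

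The next lemma is an elementary quantitative form of the almost everywhere uniqueness of maximizers.

**Lemma 2.2 (size of near-optimal sets).** *For all $z$ and all $\sigma,\lambda>0$ we have*

$$\big|\{a\in[-R,R]^m\mid\operatorname{diam}P_\sigma(z,a)\ge\lambda\}\big|\le C\sigma\lambda^{-2}.$$

**Proof.** Put $h:=3\sqrt m\,\sigma/\lambda$. For $a$ in the indicated set, two points of $P_\sigma(z,a)$ differ by at least $\lambda/\sqrt m$ in some coordinate $i$. Every $y\in P_\sigma(z,a)$ satisfies $u(z,a\pm he_i)\ge u(z,a)-\sigma\pm hy_i$. Therefore

$$u(z,a+he_i)+u(z,a-he_i)-2u(z,a)\ge h\lambda/\sqrt m-2\sigma=\sigma.$$

The left-hand side is nonnegative for all $a$. Its integral over $a_i\in\mathbb R$ is $h^2$ times the total increase of the slope of $u$ in $a_i$, and hence is at most $h^2\operatorname{diam}Y$. Apply Markov's inequality, integrate over the other coordinates, and sum over $i$. $\square$

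We also need the universal barrier of [14], which is $q$-self-concordant by [10, Theorem 2]. The consequences of self-concordance listed below are in [13, Sections 4.1 and 4.2].

**Proposition 2.3 (self-concordant barriers).** *On every nonempty bounded open convex set $\Omega\subset\mathbb R^q$ there is a $\mathcal C^3$ function $\beta$ with positive definite Hessian $H$ such that, for all $z\in\Omega$:*

**(i)** *$\langle\nabla\beta(z),h\rangle^2\le q\langle H(z)h,h\rangle$ for all $h\in\mathbb R^q$.*

**(ii)** *$\langle\nabla\beta(z),w-z\rangle\le q$ for all $w\in\Omega$.*

**(iii)** *The ellipsoid $W(z):=\{h\mid\langle H(z)h,h\rangle<1\}$ satisfies $z+W(z)\subset\Omega$, and $H(w)\succeq\frac14H(z)$ for $w\in z+\frac12W(z)$.*

## 3 Tail Estimates for Lipschitz Moduli

This section passes from one parameter to all of $Z$. Given $\delta\in(0,1]$, let

$$\Omega:=\{z\mid\operatorname{dist}(z;Z)<\delta\},\qquad D:=\{z\mid\operatorname{dist}(z;Z)<\delta/2\},$$

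and take $\beta,H,W$ from Proposition 2.3. Let $I'$ and $I''$ be the index sets of $z'$ and $z''$. Put

$$N_0(\delta):=1,\qquad N_1(\delta):=\log(2/\delta),\qquad N_r(\delta):=\delta^{-(r-1)/2}\ \text{ for }r\ge2.$$

For $k=0$, the next estimate is an integral analogue of the bounds for polytope approximation and Macbeath regions in [6,1]. For $k>0$ it shows that the perturbed coordinates do not contribute to the exponent.

**Lemma 3.1 (weighted volume estimate).** *We have*

$$\delta^k\int_D\frac{\det H}{\sqrt{\det H_{I''}}}\,dz\le CN_r(\delta).$$

**Proof.** Proposition 2.3(ii) gives $\|\nabla\beta\|\le2q/\delta$ on $D$. If $A\subset D$ is measurable and $|\partial_i\beta|\le\gamma_i$ on $A$ for all $i\in I$, then

$$\int_A\det H_I\,dz\le C\prod_{i\in I}\gamma_i. \tag{3.1}$$

Indeed, when the variables outside $I$ are fixed, the partial gradient $(\partial_i\beta)_{i\in I}$ is injective and has Jacobian $\det H_I$. The fixed variables range over a bounded set.

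Write the integrand of the lemma as $\sqrt{\det H}\sqrt S$, where $S:=\det H/\det H_{I''}$. We use the Hadamard–Fischer (Koteljanskii) inequality [9, Section 7.8]:

$$\det H_{I\cup J}\,\det H_{I\cap J}\le\det H_I\,\det H_J. \tag{3.2}$$

Let $A_0$ be the part of $D$ where $|\partial_j\beta|\le1$ for all $j\in I''$. By (3.2) we have $S\le\det H_{I'}$, so (3.1) bounds the integrals of both $\det H$ and $S$ over $A_0$ by $C\delta^{-k}$. By the Cauchy–Schwarz inequality, $A_0$ contributes at most $C\delta^{-k}$ to the integral in question.

The rest of $D$ is covered by the sets

$$A_{\gamma,j}:=\Big\{z\in D\ \Big|\ \gamma/2<|\partial_j\beta(z)|=\max_{i\in I''}|\partial_i\beta(z)|\le\gamma\Big\},$$

where $j\in I''$ and $\gamma\in\{2,4,8,\dots\}$ with $\gamma\le4q/\delta$. On $A_{\gamma,j}$, Proposition 2.3(i) gives $H_{jj}\ge\gamma^2/(4q)$. Applying (3.2) to $I'\cup\{j\}$ and $I''$, we get

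$$S\le\frac{\det H_{I'\cup\{j\}}}{H_{jj}}\le4q\gamma^{-2}\det H_{I'\cup\{j\}}.$$

It follows from (3.1) that

$$\int_{A_{\gamma,j}}S\,dz\le C\delta^{-k}\gamma^{-1}\quad\text{and}\quad\int_{A_{\gamma,j}}\det H\,dz\le C\delta^{-k}\gamma^r.$$

Thus $A_{\gamma,j}$ contributes at most $C\delta^{-k}\gamma^{(r-1)/2}$. Summation over $j$ and $\gamma$ completes the proof. $\square$

**Lemma 3.2 (large feasible sets with small margin).** *For $\delta\in(0,1]$ and $\lambda>0$, the closed set*

$$E(\delta,\lambda):=\big\{\omega\in\Theta\ \big|\ s_\omega(z_0)\le\delta\text{ and }\operatorname{diam}F_\omega(z_0)\ge\lambda\text{ for some }z_0\in Z\big\}$$

*satisfies $|E(\delta,\lambda)|\le C\delta^2\lambda^{-2}N_r(\delta)$.*

**Proof.** For $\omega\in\Theta$ put $\tilde\omega:=(a,b+L\delta,c)$. Then $s_{\tilde\omega}\ge0$ on $\Omega$. By concavity and Proposition 2.3(iii),

$$0\le s_{\tilde\omega}(z+h)\le2s_{\tilde\omega}(z)\quad\text{for }z\in\Omega,\ h\in W(z). \tag{3.3}$$

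Let $L_1:=2(1+L)$, and for $z\in D$ define

$$G(z):=\big\{\omega\in\Theta\ \big|\ s_{\tilde\omega}(z)\le L_1\delta,\ \operatorname{diam}P_{L_1\delta}(z,a)\ge\lambda/2\big\}.$$

First we show that each $\omega\in E(\delta,\lambda)$ lies in $G(z)$ for a whole ellipsoid of parameters $z$. Take the corresponding point $z_0$, and let $z=z_0+h/2$ with $h\in W(z_0)$. Then $z\in D$, and (3.3) gives $s_{\tilde\omega}(z)\le L_1\delta$. By convexity of the graph,

$$F_{\tilde\omega}(z)\supset\tfrac12F_{\tilde\omega}(z_0)+\tfrac12F_{\tilde\omega}(z_0+h),$$

where the last set is nonempty. Hence $\operatorname{diam}F_{\tilde\omega}(z)\ge\lambda/2$, and $\omega\in G(z)$ by (2.1).

By Proposition 2.3(iii), the integral of $\sqrt{\det H}$ over $z_0+\frac12W(z_0)$ is at least $4^{-q}|\mathbb B|$. Since $G$ has a relatively closed graph, Tonelli's theorem yields

$$|E(\delta,\lambda)|\le C\int_D|G(z)|\sqrt{\det H(z)}\,dz. \tag{3.4}$$

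Next we estimate $|G(z)|$. By Lemma 2.2, the component $a$ ranges over a set of measure at most $C\delta\lambda^{-2}$. Fix $a$ and take two points $\omega_i=(a,b_i,c_i)$ of $G(z)$. The function $s_{\tilde\omega_1}-s_{\tilde\omega_2}$ is affine with gradient $(c_1-c_2,0)$. By (3.3), its absolute value is at most $2L_1\delta$ on $z+W(z)$. Consequently,

$$\big\langle(H(z)^{-1})_{I'}(c_1-c_2),\,c_1-c_2\big\rangle\le(2L_1\delta)^2.$$

Jacobi's identity gives $\det(H^{-1})_{I'}=\det H_{I''}/\det H$. Thus $c$ ranges over a set of measure at most $C\delta^k(\det H/\det H_{I''})^{1/2}$. For fixed $(a,c)$, the component $b$ lies in an interval of length $L_1\delta$. Altogether,

$$|G(z)|\le C\delta^{k+2}\lambda^{-2}\big(\det H/\det H_{I''}\big)^{1/2}.$$

Substitute this into (3.4) and use Lemma 3.1. $\square$

**Theorem 3.3 (tails of the Lipschitz modulus).** *Assume* (D)*, and suppose that $Z\subset\operatorname{dom}F_t$ for a.e. $t$. Let $\ell_Z(t)$ be the Lipschitz constant of $F_t$ on $Z$. Then for all $\Lambda\ge2$,*

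$$\mu\{\ell_Z>\Lambda\}\le\begin{cases}C\Lambda^{-2}(\log\Lambda)^{r+1}&\text{if }r\le1,\\ C\Lambda^{-4/3}&\text{if }r=2,\\ C\Lambda^{-1}&\text{if }r\ge3.\end{cases}$$

*In particular, $\int_T\ell_Z^p\,d\mu<\infty$ whenever $0<p<p_r$.*

**Proof.** By (2.2), almost every $\omega\in\Theta$ has a positive margin on $Z$. For such $\omega$, Lemma 2.1 shows that $F_\omega$ is Lipschitzian on $Z$ with constant $L\sup_Z\kappa_\omega$. In particular, $\ell_Z$ can be computed on a countable dense set and is measurable. By (D), it suffices to estimate, for large $\Lambda$, the Lebesgue measure of

$$B_\Lambda:=\{\omega\in\Theta\mid\min\nolimits_Zs_\omega>0,\ \sup\nolimits_Z\kappa_\omega>\Lambda\}.$$

Since $\kappa_\omega\le\operatorname{diam}Y/\min_Zs_\omega$, we get $|B_\Lambda|\le C\Lambda^{-1}$ from (2.2). This settles $r\ge3$.

Now let $\Lambda\ge\operatorname{diam}Y$ and $\delta_0\in(0,1)$. Take $\omega\in B_\Lambda$ with $\min_Zs_\omega>\delta_0$, and choose $z_0\in Z$ with $\kappa_\omega(z_0)>\Lambda$. Then $s_\omega(z_0)<1$, so $\delta/2<s_\omega(z_0)\le\delta$ for some $\delta=2^{-j}\in(\delta_0,1]$. Hence $\omega\in E(\delta,\Lambda\delta/2)$. By (2.2) and Lemma 3.2,

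$$|B_\Lambda|\le C\delta_0+C\Lambda^{-2}\sum_{\delta_0<2^{-j}\le1}N_r(2^{-j}).$$

Choose $\delta_0=\Lambda^{-2}$ if $r\le1$, and $\delta_0=\Lambda^{-4/3}$ if $r=2$. $\square$

**Remark 3.4 (scope of the estimate).**

**(i)** Theorem 3.3 extends to finitely many convex inequalities with separate perturbations $\omega_i$ whose joint density is bounded and has bounded support. Fix the differences $\omega_i-\omega_1$ and take the maximum of the constraints. Then apply the estimate of $|B_\Lambda|$, which depends on $\varphi$ only through $L$, and integrate over the differences.

**(ii)** If $Z=\{z\mid\langle n_i,z\rangle\le d_i\}$ is a polytope, all moments of order $p<2$ are finite for every $r$. To see this, fix $c$ and absorb it into $\varphi$, so that $k=0$. Put $\sigma_i(z):=d_i+\varepsilon\delta-\langle n_i,z\rangle$, and use

$$\Omega=\{\min\nolimits_i\sigma_i>0\},\qquad D=\{\min\nolimits_i\sigma_i>\varepsilon\delta/2\},\qquad\beta=-\sum\nolimits_i\log\sigma_i.$$

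By Hoffman's bound, $\Omega\subset Z+\delta\mathbb B$ for some $\varepsilon>0$ depending only on $Z$. Apart from its last line, the proof of Lemma 3.2 uses only Proposition 2.3(iii), which this barrier satisfies. The Cauchy–Binet formula gives $\int_D\sqrt{\det H}\le C_Z\log^q(2/\delta)$, and this replaces $N_r(\delta)$.

**(iii)** Perturbing $b$ alone does not give an integrable modulus, even for $q=1$. Take $\varphi(z,y)=f(y)-z$, $Z=[0,1]$, and $b$ uniform on $(0,1)$. Here $f$ is the convex function on $\mathbb R^2$ from [4, Section 4.3], with minimum zero, whose sublevel sets have infinite Hausdorff variation near the minimum, and $Y$ is a large disk.

## 4 Lipschitz Stability and Leibniz Rules without the Uniform Slater Condition

We now obtain the conclusion of [11, Theorem 6.3] for the systems (1.5) without assuming (1.3).

**Theorem 4.1 (integrable local Lipschitzian property from feasibility).** *Let $\Phi$ be given by (1.5) under* (D)*, and let $g$ be Lipschitzian around $\bar x\in\operatorname{dom}\mathrm E_\Phi$. Suppose that one of the following holds:*

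**(i)** *$r\le2$.*

**(ii)** *$g$ is differentiable near $\bar x$ and $\|\nabla g(x_1)-\nabla g(x_2)\|\le\psi(\|x_1-x_2\|)$ there, where $\psi$ is nondecreasing and*

$$\int_0^1\frac{\psi(h)}h\,dh<\infty. \tag{4.1}$$

*Then $\Phi$ is integrably locally Lipschitzian around $\bar x$ if and only if $\bar x\in\operatorname{int}\operatorname{dom}\mathrm E_\Phi$.*

**Proof.** Necessity is immediate from (1.2). For sufficiency, choose $\eta>0$ such that $\mathbb B_{2\eta}(\bar x)\subset\operatorname{dom}\mathrm E_\Phi$ and the assumptions on $g$ hold on this ball. Put $Z:=\operatorname{co}g(\mathbb B_{2\eta}(\bar x))$. The sets $\operatorname{dom}F_t$ are closed and convex, so using a countable dense subset of the ball we get $Z\subset\operatorname{dom}F_t$ for a.e. $t$. Case (i) now follows from Theorem 3.3.

In case (ii) we may assume that $\eta\le1$ and $\psi(\eta)\le1$. Fix $h\in(0,\eta]$ and a scenario $t$ whose margin exceeds $Lh\psi(h)$ on $Z$. By Lemma 2.1, $F_t$ is nonempty-valued and Lipschitzian on $Z+h\psi(h)\mathbb B$, with some constant $M_t$.

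Take $x\in\mathbb B_\eta(\bar x)$, a unit vector $e$, and $\varepsilon\in(0,h]$. The point $z_\varepsilon:=g(x)+\varepsilon\nabla g(x)e$ lies within $\varepsilon\psi(\varepsilon)$ of $g(x+\varepsilon e)\in Z$. Hence $F_t(z_h)\ne\emptyset$, and

$$F_t(z_\varepsilon)\supset(1-\varepsilon/h)\Phi_t(x)+(\varepsilon/h)F_t(z_h).$$

It follows that

$$\Phi_t(x)\subset\Phi_t(x+\varepsilon e)+\varepsilon\big(h^{-1}\operatorname{diam}Y+M_t\psi(\varepsilon)\big)\mathbb B.$$

Subdividing segments and letting $\varepsilon\downarrow0$, we see that the Lipschitz constant $\ell(t)$ of $\Phi_t$ on $\mathbb B_\eta(\bar x)$ is at most $h^{-1}\operatorname{diam}Y$. By (2.2),

$$\mu\{\ell>h^{-1}\operatorname{diam}Y\}\le Ch\psi(h).$$

Integrating this against $h^{-2}dh$ and using (4.1) shows that $\ell$ is integrable. $\square$

As in [11], let $\mathcal S_\Phi(\bar x,\bar y)$ be the set of integrable selections of $t\mapsto\Phi_t(\bar x)$ with integral $\bar y$.

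**Corollary 4.2 (composite coderivative Leibniz rules).** *In the setting of Theorem 4.1, let $g$ be $\mathcal C^1$ near $\bar x\in\operatorname{int}\operatorname{dom}\mathrm E_\Phi$, and let $\bar y\in\mathrm E_\Phi(\bar x)$. Then for all $y(\cdot)\in\mathcal S_\Phi(\bar x,\bar y)$ and $y^*\in\mathbb R^m$,*

$$\widehat D^*\mathrm E_\Phi(\bar x,\bar y)(y^*)\subset\int_T\nabla g(\bar x)^*D^*F_t\big(g(\bar x),y(t)\big)(y^*)\,d\mu.$$

*If $\mathcal S_\Phi$ is inner semicompact at $(\bar x,\bar y)$, then $D^*\mathrm E_\Phi(\bar x,\bar y)(y^*)$ lies in the union of these integrals over $y(\cdot)\in\mathcal S_\Phi(\bar x,\bar y)$.*

**Proof.** The integrand $\Phi$ is bounded, convex-valued, and integrably locally Lipschitzian. For such integrands, [11, Theorems 5.3 and 5.4] give both inclusions with $D^*\Phi_t(\bar x,y(t))(y^*)$ under the integral sign. For a.e. $t$ the margin is positive at $g(\bar x)$, so $F_t$ is Lipschitzian near that point. The chain rule [16, Theorem 10.37] then gives $D^*\Phi_t(\bar x,y)\subset\nabla g(\bar x)^*D^*F_t(g(\bar x),y)$. $\square$

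## 5 Sharpness of the Dimension and Smoothness Requirements

The examples work as follows. At selected points $z$ of a sphere, the function $\varphi(z,\cdot)$ has affine pieces. When the slope of such a piece is close to $a(t)$, an endpoint of $F_t(z)$ moves rapidly with $z$. We want these slopes to be very dense, but convexity allows nearby parameters to carry only slightly different slopes. The first lemma supplies an ordering of the parameters that reconciles the two requirements.

**Lemma 5.1 (separated chains).** *Let $d\in\{1,2,3\}$, let $K\ge2$ be even, and let $N=4^K$. There are points $\xi_0,\dots,\xi_{N-1}\in[0,1]^d$ with*

$$\|\xi_i-\xi_j\|^2\ge\theta^2\,\frac{|i-j|}N,\qquad\text{where }\ \theta:=\begin{cases}N^{-1/2}&\text{if }d=1,\\ 1/(6K)&\text{if }d=2,\\ 1/8&\text{if }d=3.\end{cases}$$

**Proof.** For $d=1$ take $\xi_j=j/N$.

For $d=2$ put $\gamma:=K/(2K+2)$. Replace the unit square by its four corner squares of side $\gamma$, and iterate for $K$ generations. List the centers of the final squares lexicographically. For $i\ne j$, let $l<K$ be the last generation in which $\xi_i$ and $\xi_j$ share a square. Then $|i-j|<4^{-l}N$. Since $(2\gamma)^K\ge1/3$, we have

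$$\|\xi_i-\xi_j\|\ge(1-2\gamma)\gamma^l\ge\frac{2^{-l}}{3(K+1)}\ge\frac{2^{-l}}{6K}.$$

For $d=3$, the unit cube contains $27$ cubes of side $1/4$ with mutual distances at least $1/8$. Keep $16$ of them, iterate for $K/2$ generations, and order the centers in the same way. Now $|i-j|<16^{-l}N$ and $\|\xi_i-\xi_j\|\ge4^{-l}/8$. $\square$

We place infinitely many such chains near the origin of $\mathbb R^d$. For $l\in\mathbb N$ and an even integer $J_l\ge2$, divide the box $[2\cdot8^{-l},3\cdot8^{-l}]^d$ into $J_l^d$ equal cubes, and shrink each by one half about its center. Pair the resulting cubes within each box, and enumerate the pairs box after box as $(Q_\nu^0,Q_\nu^1)$, $\nu\in\mathbb N$.

Let $\rho_\nu$ be the side of these cubes and $l(\nu)$ the index of their box. Each cube $Q^i_\nu$ lies in $\operatorname{int}\mathbb B$, at distance at least $\rho_\nu$ from all the others. Every neighborhood of the origin contains all but finitely many cubes.

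Given even integers $K_\nu\ge8$, take $N_\nu$ and $\theta_\nu$ from Lemma 5.1, and put

$$w_\nu:=\rho_\nu\theta_\nu,\qquad I_\nu:=\big[w_\nu^2/N_\nu,\ w_\nu^2/256\big].$$

Let $X_\nu$ be the finite set formed by the homothetic copies of the chain in $Q_\nu^0$ and $Q_\nu^1$. We transfer these points to the unit sphere of $\mathbb R^{d+1}$ by the inverse stereographic projection

$$\pi(x):=\frac{(2x,\,1-\|x\|^2)}{1+\|x\|^2}.$$

This mapping is smooth and satisfies $\|\pi(x)-\pi(\tilde x)\|\ge\|x-\tilde x\|$ on $\mathbb B$.

In the next lemma, $k=0$, $Y=[0,2]$, and $T=(0,1)^2$ carries Lebesgue measure. For $t=(a,\sigma)$ we set $a(t):=a$ and $b(t):=\sigma-a^2/2$. Thus (D) holds with $M=R=1$.

**Lemma 5.2 (smooth constraints with many affine pieces).** *For any choice of $J_l$ and $K_\nu$ there is a convex function $\varphi$ on $\mathbb R^{d+1}\times\mathbb R$, with Lipschitzian gradient, such that the following hold for every $t=(a,\sigma)$:*

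**(i)** *For all $z\in\mathbb B$, the point $y=a$ satisfies the constraint in (1.5) with slack at least $\sigma$.*

**(ii)** *If $\sigma\in I_\nu$, there are $x\in X_\nu$, $y_0\in\mathbb R$, and $\lambda\ge w_\nu/(17\sigma)$ such that*

$$\max F_t(z)\le f(z):=y_0-\lambda\langle\pi(x),z\rangle\quad\text{for all }z\in\mathbb B,$$

*with equality whenever $z=(1-\tau)\pi(x)$ and $0\le\tau\le\sigma$.*

**Proof.** We first assign slopes to the points of $X_\nu$. For each integer $j\ge0$ with $\alpha:=jw_\nu/N_\nu\le2$, write $j=nN_\nu+i$ with $0\le i<N_\nu$. Let $x$ be the copy of $\xi_i$ in $Q_\nu^0$ if $n$ is even, and in $Q_\nu^1$ if $n$ is odd. Denote by $\Gamma_\nu$ the set of these pairs $(x,\alpha)$, and put $\Gamma:=\bigcup_\nu\Gamma_\nu$. We claim that

$$w_\nu|\tilde\alpha-\alpha|\le\|\tilde x-x\|^2+|\tilde\alpha-\alpha|^2\quad\text{for }(x,\alpha)\in\Gamma_\nu,\ (\tilde x,\tilde\alpha)\in\Gamma. \tag{5.1}$$

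We may suppose that $|\tilde\alpha-\alpha|<w_\nu$. If $x$ and $\tilde x$ lie in different cubes, then $\|\tilde x-x\|\ge\rho_\nu\ge w_\nu$, which suffices. Otherwise their indices satisfy $|j-\tilde j|<N_\nu$, and $n,\tilde n$ have the same parity. Hence $n=\tilde n$, and Lemma 5.1 gives

$$\|\tilde x-x\|^2\ge w_\nu^2|j-\tilde j|/N_\nu=w_\nu|\tilde\alpha-\alpha|.$$

This proves (5.1).

For $(x,\alpha)\in\Gamma$ define the affine functions

$$A_{x,\alpha}(z,y):=\langle\pi(x),z\rangle-1+\alpha y-\frac{\alpha^2}2,\qquad A^0_{x,\alpha}:=A_{x,\alpha}+\frac{1+\alpha^2}4.$$

Let $\varphi_0:=\sup_\Gamma A^0_{x,\alpha}$, which is finite and convex, and let

$$\varphi(\zeta):=\min_{\zeta_1}\big\{\varphi_0(\zeta_1)+\|\zeta-\zeta_1\|^2\big\},\qquad\zeta=(z,y).$$

As a Moreau envelope, $\varphi$ is convex with a Lipschitzian gradient. The same envelope of $A^0_{x,\alpha}$ is $A_{x,\alpha}$, so

$$\varphi\ge A_{x,\alpha}\quad\text{for all }(x,\alpha)\in\Gamma. \tag{5.2}$$

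For $z\in\mathbb B$ we have $\varphi_0(z/2,y/2)\le(y^2-1)/4$. Choosing $\zeta_1=\zeta/2$ gives $\varphi(z,y)\le y^2/2$, which yields (i).

Next we show that, for $(x,\alpha)\in\Gamma_\nu$,

$$\varphi(\zeta)=A_{x,\alpha}(\zeta)\quad\text{if }\ \zeta=\big((1-\tau)\pi(x),y\big),\quad0\le\tau\le\tfrac14,\quad|y-\alpha|\le\tfrac{w_\nu}8. \tag{5.3}$$

Take $\zeta_1:=\zeta-\frac12(\pi(x),\alpha)$. For $(\tilde x,\tilde\alpha)\in\Gamma$ and $\Delta:=\tilde\alpha-\alpha$, a direct computation and (5.1) give

$$\begin{aligned}A^0_{\tilde x,\tilde\alpha}(\zeta_1)-A^0_{x,\alpha}(\zeta_1)&=-\tfrac12\big(\tfrac12-\tau\big)\|\pi(\tilde x)-\pi(x)\|^2+\Delta(y-\alpha)-\tfrac14\Delta^2\\&\le\tfrac18\big(w_\nu|\Delta|-\|\tilde x-x\|^2-\Delta^2\big)\le0.\end{aligned}$$

Therefore $\varphi(\zeta)\le A^0_{x,\alpha}(\zeta_1)+(1+\alpha^2)/4=A_{x,\alpha}(\zeta)$. Together with (5.2), this proves (5.3).

Finally, let $\sigma\in I_\nu$. The slopes in $\Gamma_\nu$ have spacing $w_\nu/N_\nu\le\sigma/w_\nu$, so we can choose $(x,\alpha)\in\Gamma_\nu$ with

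$$16\sigma/w_\nu\le h:=\alpha-a\le17\sigma/w_\nu.$$

The inequality $A_{x,\alpha}(z,y)\le ay+b(t)$ is equivalent to

$$y\le f(z):=\alpha-\frac h2+\frac{\sigma+1-\langle\pi(x),z\rangle}h.$$

By (5.2), this gives the inequality in (ii) with $\lambda=1/h$.

If $z=(1-\tau)\pi(x)$ and $0\le\tau\le\sigma$, then $f(z)-\alpha=(\sigma+\tau)/h-h/2$. Both $(\sigma+\tau)/h$ and $h/2$ lie in $[0,w_\nu/8]$. Hence $|f(z)-\alpha|\le w_\nu/8$, and also $f(z)\in[0,2]$. By (5.3) we get $f(z)\in F_t(z)$, which completes the proof. $\square$

Here is the main result of this section.

**Theorem 5.3 (the critical moment can be infinite).** *For all $k,r\ge0$ with $k+r\ge1$ there are a system (1.5) satisfying* (D) *and a compact convex set $Z\subset\mathbb R^q$ with nonempty interior such that:*

**(i)** *$m=1$, $\varphi$ has a Lipschitzian gradient, and in every scenario the Slater margin is positive on $Z$.*

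**(ii)** *$g$ is a $\mathcal C^1$ mapping with bounded gradient from the open unit ball of $\mathbb R^n$, $n\le2$, into $Z$. In particular, $0\in\operatorname{int}\operatorname{dom}\mathrm E_\Phi$.*

**(iii)** *Every measurable function $\ell$ satisfying (1.2) on a neighborhood of the origin has $\int_T\ell^{p_r}d\mu=\infty$. Consequently, $\int_T\ell_Z^{p_r}d\mu=\infty$.*

*Thus for $r\ge3$ the integrand $\Phi$ is not integrably locally Lipschitzian around the origin.*

**Proof.** First let $k=0$ and $r\in\{2,3\}$. Put $d:=r-1$, $p:=p_r$, and $Z:=\mathbb B$. Since $2-p<d$, we can choose each $J_l$ so large that

$$\sum_{\nu:\ l(\nu)=l}l^{-p}\rho_\nu^{2-p}=\frac{J_l^d}2\,l^{-p}\Big(\frac{8^{-l}}{2J_l}\Big)^{2-p}\ge1. \tag{5.4}$$

For $d\le2$ we have $w_\nu\to0$ as $K_\nu\to\infty$. We can therefore choose the $K_\nu$ successively so that the intervals $I_\nu$ are pairwise disjoint. Take $\varphi$ from Lemma 5.2.

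To define $g$, fix a smooth function $\chi\colon\mathbb R^d\to[0,1]$ supported in $\mathbb B$ with $\|\nabla\chi(0)\|=1$. The points of $\bigcup_\nu X_\nu$ are isolated, so we can surround them by pairwise disjoint balls, of radii $\eta_x\le w_\nu^2/N_\nu$ for $x\in X_\nu$. Put

$$\tau:=\sum_\nu\sum_{x\in X_\nu}\frac{\eta_x}{l(\nu)}\,\chi\Big(\frac{\cdot-x}{\eta_x}\Big),\qquad g:=(1-\tau)\pi.$$

The terms have disjoint supports and $l(\nu)\to\infty$, so the series converges in the $\mathcal C^1$ norm. Since $0\le\tau\le1$, assertions (i) and (ii) hold.

Let $\ell$ satisfy (1.2) on a neighborhood $U$ of the origin, and take $\nu$ so large that $X_\nu\subset\operatorname{int}U$. For $\sigma\in I_\nu$, take $x$ and $f$ from Lemma 5.2(ii). Since $\tau(x)\le\sigma$, the function $f\circ g$ majorizes $\max\Phi_t(\cdot)$ and agrees with it at $x$. The latter function is $\ell(t)$-Lipschitzian, so $\ell(t)\ge\|\nabla(f\circ g)(x)\|$.

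The function $\langle\pi(x),\pi(\cdot)\rangle$ attains its maximum value $1$ at $x$. Hence $\nabla(f\circ g)(x)=\lambda\nabla\tau(x)$, and

$$\ell(a,\sigma)\ge\frac{w_\nu}{17\,l(\nu)\,\sigma}\quad\text{for a.e. }(a,\sigma)\in(0,1)\times I_\nu. \tag{5.5}$$

We integrate (5.5), writing $c_0$ for positive absolute constants. If $r=3$, then $w_\nu=\rho_\nu/(6K_\nu)$, and

$$\int_{(0,1)\times I_\nu}\ell\,d\mu\ge\frac{\rho_\nu(K_\nu-4)\log4}{102\,K_\nu\,l(\nu)}\ge c_0\frac{\rho_\nu}{l(\nu)}.$$

If $r=2$, then $w_\nu^2N_\nu=\rho_\nu^2$. Integrating over $w_\nu^2/N_\nu\le\sigma\le2w_\nu^2/N_\nu$ gives

$$\int_{(0,1)\times I_\nu}\ell^{4/3}d\mu\ge c_0\,l(\nu)^{-4/3}\big(w_\nu^2N_\nu\big)^{1/3}=c_0\,l(\nu)^{-4/3}\rho_\nu^{2/3}.$$

In both cases the lower bound is $c_0\,l(\nu)^{-p}\rho_\nu^{2-p}$. The intervals $I_\nu$ are disjoint, so (5.4) yields $\int_T\ell^pd\mu=\infty$. The claim about $\ell_Z$ follows because $g$ is Lipschitzian.

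For arbitrary $k$ and $r\ge2$, put $d:=\min\{r-1,2\}$ and add variables on which $\varphi$ does not depend. Use $Z=[0,1]^k\times\mathbb B\times[0,1]^{r-d-1}$, let $c$ be uniform on $(0,1)^k$ and independent of $(a,\sigma)$, and extend $g$ by zero components. The margin stays positive because $\langle c,z'\rangle\ge0$, and $\Phi$ is unchanged.

It remains to treat $r\le1$. Take $\varphi(z,y)=y^2/2-z_1$, $Y=[-3,4]$, $Z=[0,1]^q$, and the same distribution of $(a,b,c)$. Then

$$\max F_t(z_1e_1)=a+\sqrt{2(\sigma+\gamma z_1)},$$

where $\gamma=1$ if $k=0$ and $\gamma=1+c_1$ otherwise. For $|x|<1$ define

$$g(x):=\Big(\int_0^{|x|}\psi(h)\,dh\Big)e_1,\qquad\psi(h):=\big(1+\log(1/h)\big)^{-1/2}.$$

Differentiating $\max\Phi_t(x)$ at $x=\sigma$ gives $\ell(t)\ge\psi(\sigma)/\sqrt{6\sigma}$ for small $\sigma$. The square of this bound is not integrable. $\square$

For $r\ge3$, the example has bounded convex values, smooth convex constraints, and a Slater point for every parameter in $Z$ in every scenario. It is therefore integrably amenable in the sense of [11, Definition 6.4], and only the uniformity in (1.3) is missing. By [11, Theorem 4.8], it is not integrably quasi-Lipschitzian around any selection at the origin. We do not claim that the Leibniz inclusions themselves fail for it.

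The same construction shows that (4.1) cannot be relaxed.

**Theorem 5.4 (sharpness of the Dini condition).** *Let $k\ge0$ and $r\ge4$. Let $\psi\colon[0,\infty)\to[0,1]$ be continuous, concave, and nondecreasing with $\psi(0)=0$, and suppose that (4.1) fails. Then there is a system (1.5) satisfying* (D)*, with $x\in\mathbb R^4$, such that $\nabla g$ has a constant multiple of $\psi$ as a modulus of continuity near the origin, $0\in\operatorname{int}\operatorname{dom}\mathrm E_\Phi$, and $\Phi$ is not integrably locally Lipschitzian around the origin.*

**Proof.** As above, it suffices to treat $k=0$ and $r=4$. Take $d=3$ and $J_l=2$. Now $w_\nu=\rho_\nu/8$ does not depend on $K_\nu$, so we can choose $K_\nu$ with

$$w_\nu\int_{I_\nu}\frac{\psi(\sigma)}\sigma\,d\sigma\ge\nu.$$

Take $\varphi$ from Lemma 5.2. For $(x,h)\in\mathbb R^3\times(-1,1)$ put

$$g(x,h):=(1-\tau(h))\pi(x),\qquad\tau(h):=\int_0^{|h|}\psi(\sigma)\,d\sigma.$$

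This mapping takes values in $\mathbb B$. By concavity, $\psi$ is subadditive and dominates a positive multiple of $h$ on bounded intervals. Hence $\nabla g$ has the required modulus.

Since $\tau(\sigma)\le\sigma$ and $\tau'(\sigma)=\psi(\sigma)$, the argument for (5.5) applies at the point $(x,\sigma)$. For all large $\nu$ it gives $\ell(a,\sigma)\ge w_\nu\psi(\sigma)/(17\sigma)$ a.e. on $(0,1)\times I_\nu$. Thus $\int_T\ell\,d\mu\ge\nu/17$ for all large $\nu$. $\square$

## 6 Lipschitz Stability of Sample Averages

Integrability of the modulus has a direct meaning for sampling. For independent scenarios $t_1,t_2,\dots$ with law $\mu$, consider the empirical version of (1.1),

$$\mathrm E^N_\Phi(x):=\frac1N\sum_{i=1}^N\Phi_{t_i}(x).$$

**Proposition 6.1 (expected and empirical mappings).** *Let $\Phi$ be given by (1.5) under* (D)*, and let $g$ be Lipschitzian on a closed ball $U\subset\operatorname{dom}\mathrm E_\Phi$. Denote by $\ell(t)$ and $\ell_N$ the Lipschitz constants of $\Phi_t$ and $\mathrm E_\Phi^N$ on $U$. Then:*

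**(i)** *$\mathrm E_\Phi$ is Lipschitzian on $U$ for every $r$.*

**(ii)** *If $\ell$ is integrable, then $\sup_N\ell_N<\infty$ almost surely. Otherwise $\sup_N\ell_N=\infty$ almost surely.*

**Proof.** Put $Z:=\operatorname{co}g(U)$. Lemma 2.2 gives $\int_{[-R,R]^m}\operatorname{diam}P_\sigma(z,a)\,da\le C\sqrt\sigma$. For fixed $z\in Z$, change the variable $b$ to $\sigma=s_\omega(z)$ to obtain

$$\int_T\kappa_{\omega(t)}(z)\,d\mu\le\operatorname{diam}Y+C\int_0^1\sigma^{-1/2}d\sigma\le C.$$

By Lemma 2.1, $\int_T\operatorname{haus}(\Phi_t(x_1),\Phi_t(x_2))\,d\mu\le C\|g(x_1)-g(x_2)\|$, which yields (i).

The first half of (ii) follows from $\ell_N\le N^{-1}\sum_{i\le N}\ell(t_i)$ and the strong law of large numbers. For the second half, recall that the Hausdorff distance between compact convex sets is the uniform distance between their support functions on $\mathbb B$. The support function of $\Phi_{t_N}(x)$ is the difference of those of $N\mathrm E^N_\Phi(x)$ and $(N-1)\mathrm E^{N-1}_\Phi(x)$. Hence $\ell(t_N)\le2N\sup_j\ell_j$. If $\ell$ is not integrable, the second Borel–Cantelli lemma gives $\limsup_N\ell(t_N)/N=\infty$ almost surely. $\square$

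Thus for $r\le2$, condition (1.4) makes the sample averages almost surely equi-Lipschitzian near $\bar x$. In the example of Theorem 5.3 with $r\ge3$, the mapping $\mathrm E_\Phi$ and each of its sample averages are Lipschitzian near the origin. Nevertheless, the Lipschitz constants of the averages are almost surely unbounded on every neighborhood of it.

## 7 Concluding Remarks

For affinely perturbed convex systems satisfying (D), we have determined how far the Slater-type assumption in [11, Theorem 6.3] can be weakened. With $\mathcal C^1$ inner mappings, relatively complete recourse is enough for all such systems exactly when at most two parameter coordinates are unperturbed. It is enough in every dimension when the gradient of the inner mapping is Dini continuous.

Three finer questions remain open. We do not know whether the logarithms in Theorem 3.3 are needed for $r\le1$. We have not identified the exact smoothness required of $g$ when $r=3$. Our examples for $r\ge3$ use at least two variables $x$, and we do not know whether scalar $x$ always gives an integrable modulus.
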